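# Competitive analysis of aggregate matching and packing in windowed streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becchetti and Koutsoupias showed that $k$ memory slots suffice to track the maximum of a sliding window within a factor $1+\Theta(1/k)$, when performance is summed over time. We ask which optimization problems are similarly insensitive to the expiration of items, and answer the question for monotone subadditive objectives. Running $k$ copies of an insertion-only algorithm on suffixes of the window loses a vanishing fraction of the aggregate window optimum if and only if the objective has no arbitrarily long *ladders*, a pattern that we define. We prove that matching and column-sparse packing programs meet this condition. For bipartite matching and for packing programs of fixed sparsity, every insertion-only $\alpha$-approximation therefore becomes $\alpha(1+O(1/\log k))$-competitive, regardless of window size and weights. This rate is tight for algorithms that answer from one of $k$ such copies. For general graphs the loss is $O(\log\log k/\log k)$. The same bound on ladders applies when deletions come unannounced and in any order. For fixed $\varepsilon$ and polynomial weights, it gives a randomized fully dynamic $(1+\varepsilon)$-approximate matching algorithm against an oblivious adversary. Its amortized update time is polylogarithmic whenever every edge survives for a number of updates proportional to the size of the graph.

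## 1 Introduction

A sliding window algorithm must keep a good solution for the $n$ most recent items of a stream while storing far fewer than $n$ of them [12]. Two difficulties meet here. Memory is scarce, as it already is in *insertion-only* streams, whose items last forever. In addition, the items that the algorithm has chosen to keep eventually expire. This paper is about the cost of the second difficulty.

Think of a platform that receives a stream of offers, each naming a buyer, a seller and a profit, and each valid for $n$ steps. At every step the platform displays a matching of valid offers, and it cares about the total profit on display over time. Suppose that it has a good small-memory algorithm for offers that never expire. How much does it lose because they do?

Becchetti and Koutsoupias [5] introduced this *aggregate* point of view for the case in which a solution is a single item. Their partition-greedy algorithm cuts the stream into parts of length $n/k$, keeps one item per part, and has competitive ratio $k/(k-1)$. The ratio depends neither on $n$ nor on the values in the stream, which is impossible for a guarantee that must hold at every step. They proposed studying other objectives in the same way.

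Their analysis uses the fact that an optimal item that is about to expire has already been available for a long time. A matching is different. It may combine edges that are about to expire with edges that have just arrived, and so exist only for a moment. A stream might conceivably present one such short-lived optimum after another. For some objectives this does happen, and dropping even a tiny fraction of the window costs a constant factor. We show that for matching and sparse packing it cannot go on for long.

**Our contributions.** We associate with every monotone subadditive objective a *ladder number* $\lambda(\varepsilon)$, and show that it governs the cost of expiration. The benchmark is always the optimum of the entire window.

- *A characterization* (Section 3). With $k\ge 8\lambda(\varepsilon)/\varepsilon^3$ copies of any insertion-only $\alpha$-approximation, partitioning has competitive ratio at most $\alpha(1+10\varepsilon)$, for $\varepsilon\le1/10$. If $\lambda(\varepsilon)>4k$, every algorithm that answers from one of $k$ copies started inside the window has ratio at least $1+\varepsilon/32$, even if it knows the future.
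- *Ladder numbers* (Section 4). For bipartite matching, $\lambda(\varepsilon)=2^{\Theta(1/\varepsilon)}$. For weighted matching in general graphs, $\lambda(\varepsilon)\le(1/\varepsilon)^{O(1/\varepsilon)}$. For packing linear programs with at most $d$ nonzero entries per column, $\lambda(\varepsilon)\le(2d)^{O(1/\varepsilon)}$. None of these bounds involves the size of the instance or the weights.
- *A tight rate* (Corollary 2). For bipartite matching, the counterpart of the $1+\Theta(1/k)$ law of [5] is $1+\Theta(1/\log k)$, where $k$ counts copies. When items are batches of edges, the lower bound holds for every algorithm with $k$ memory slots.
- *Unknown expiration times* (Section 5.3). For objectives with finite ladder numbers, an amortized incremental and an amortized decremental approximation scheme combine into a fully dynamic one. Consider matching with fixed $\varepsilon$, polynomial weights and an oblivious adversary. Then $N$ updates to a graph with at most $B$ vertices and edges take randomized time $N+\kappa B$, up to polylogarithmic factors. Here $\kappa$ is the largest number of edges with pairwise disjoint lifetimes. The ratio $1+\varepsilon$ holds at every step.

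**Related work.** Running copies of an insertion-only algorithm from several starting times is the basis of exponential and smooth histograms [12, 9]. Smooth histograms lose only $1+\varepsilon$ on smooth functions, but matching is not smooth. For subadditive functions, Krauthgamer and Reitblat [19] turn an insertion-only $(1+\varepsilon)$-approximation into a $(2+\varepsilon)$-approximation on windows. For matching in space nearly linear in the number of vertices, the best published ratio on windows that we know of is $3+\varepsilon$ [11, 2], against $2+\varepsilon$ in insertion-only streams [23, 16]. These guarantees hold at every step. Our reduction closes the gap for the aggregate objective, and at all but a small fraction of the steps, whichever insertion-only algorithm it starts from.

Fully dynamic $(1+\varepsilon)$-approximate matching on a vertex set $V$ has update time $O(\sqrt B)$ for fixed $\varepsilon$ [17], and $|V|/2^{\Omega(\sqrt{\log|V|})}$ in bipartite graphs [22]. Other bounds depend on the density of ordered Ruzsa–Szemerédi graphs [6, 3]. Polylogarithmic time is known when there are only insertions or only deletions [10], but these algorithms are amortized (see [7]). The general reduction of Peng and Rubinstein [24] needs worst-case insertion time and a known deletion order, and they show that neither condition can be dropped in general. Ours needs neither, but it restricts the objective and its cost depends on $\kappa$. Blikstad and Kiss [8] handle edge insertions together with vertex deletions, with an additive error.

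Ladders are a variant of the order property of model theory and Banach space theory [25, 20]. We bound them by the argument that gives the logarithmic norm of triangular truncation [21] and the margin of threshold functions [15]. Our long ladders use the dyadic decomposition familiar from private counting [13].

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $n$ | Window size |
| $k$ | Number of copies, or of slots |
| $W_t$ | Items alive at time $t$ |
| $f$ | Objective |
| $m_t$ | Window optimum $f(W_t)$ |
| $g_t$ | Value of the algorithm's solution at time $t$ |
| $\lambda(\varepsilon)$ | Ladder number of $f$ |
| $\mathbf r(k)$ | Best competitive ratio with $k$ exact copies |

## 2 Model and notation

**Windowed streaming.** Each step $t=1,\dots,T$ brings at most one item, which carries an element of a fixed universe. The same element may be carried by several items. The *lifetime* of an item is the interval of steps during which it is alive. Until Section 5 it is $[t,t+n-1]$ for an item that arrives at time $t$. We put $W_t=\emptyset$ for $t\le0$.

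**Objective functions.** An *objective* is a function $f$ on finite sets of elements, not identically zero, with $f(\emptyset)=0$ and
$$f(X)\le f(X\cup Y)\le f(X)+f(Y).$$
We think of $f(X)$ as the value of the best solution contained in $X$. We apply $f$ to a set of items through the elements they carry. Two examples are central.

*Matching.* The elements are edges with positive weights on an unlimited supply of vertices, and $f(X)$ is the largest weight of a matching in $X$.

*$d$-sparse packing.* An element $e$ is a column with a profit $w_e>0$ and entries $A_{re}\ge0$, of which at least one and at most $d$ are nonzero. Writing $w(x)=\sum_e w_ex_e$,
$$f(X)=\max\Big\{w(x):\ x\in\mathbb R_{\ge0}^X,\ \ \sum_{e}A_{re}x_e\le1\text{ for every row } r\Big\}.$$
This includes the maximum ($d=1$), weighted bipartite matching ($d=2$), bipartite $b$-matching ($d=3$), and fractional matching in hypergraphs of rank $d$.

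**Memory space.** An insertion-only algorithm has *ratio $\alpha$* if, after reading any sequence of items, it can report a solution among them whose expected value is at least $1/\alpha$ of their optimum. It is *exact* if $\alpha=1$.

A *$k$-copy algorithm* holds at most $k$ copies of an insertion-only algorithm at any time. It may start or discard a copy at any step, and a copy reads every item from its start on. The solution at time $t$ is empty, or is reported by a copy started no earlier than $t-n+1$.

We also use the model of [5]. There a *$k$-slot algorithm* stores at most $k$ items, cannot recover an item that it has not kept, and gains the $f$-value of the stored items that are alive.

**Competitive analysis.** The competitive ratio of an algorithm is the supremum over streams of
$$\frac{\sum_{t\le T}m_t}{\mathbb E\sum_{t\le T}g_t}.$$
There is no additive constant, and the benchmark has unlimited memory. Our upper bounds therefore also hold against offline algorithms with limited memory, while our lower bounds concern the window optimum only. We denote by $\mathbf r(k)$ the supremum over $n$ of the best ratio of a $k$-copy algorithm with exact copies.

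**Ladders.** Let $0<\varepsilon\le1$. Pairs of finite sets $(P_1,Q_1),\dots,(P_L,Q_L)$ form an *$\varepsilon$-ladder of length $L$* if, for some *level* $v>0$ and all $1\le j\le L$,
$$f(P_j\cup Q_j)\ge(1+\varepsilon)v\quad\text{and}\quad f(X_j)\le v,\qquad\text{where } X_j=\bigcup_{i>j}P_i\ \cup\ \bigcup_{i<j}Q_i .$$
One should picture $P_j$ as expiring just after $Q_j$ arrives. The *ladder number* $\lambda(\varepsilon)$ is the supremum of the lengths of $\varepsilon$-ladders. It is at least $1$, and every subsequence of a ladder is a ladder. For $1<i<L$ we have $P_i\subseteq X_1$ and $Q_i\subseteq X_L$, so
$$f(P_i)\le v\quad\text{and}\quad f(Q_i)\le v.\tag{1}$$

For the maximum, (1) gives $\lambda(\varepsilon)\le2$. At the other extreme, let $f(X)$ be the largest number of disjoint intervals in $X$, and take $P_i=\{[0,i]\}$ and $Q_i=\{[i+1,L+1]\}$. All intervals of $X_j$ contain the point $j$, so $\lambda(1)=\infty$. Viewing points as rows and intervals as columns, the same example shows that packing programs need a bound on $d$.

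## 3 Competitive analysis of the aggregate problem

We first turn a long ladder into a hard stream. We then show that ladders are the only obstacle.

### 3.1 Lower bound

A *batch* is an item that carries a finite set of elements. The value of a set of batches is the $f$-value of their union.

**Theorem 1.** *Suppose that $\lambda(\varepsilon)>4k$, and let $n$ be sufficiently large.*

*(a) Every $k$-copy algorithm has competitive ratio at least $1+\varepsilon/32$.*

*(b) There is a family of batches on which two slots maintain the exact optimum of every insertion-only stream, but every $k$-slot algorithm has competitive ratio at least $1+\varepsilon/32$ on windows.*

*Both bounds hold for randomized algorithms that know the stream in advance.*

*Proof.* Let $L=2k$. Take an $\varepsilon$-ladder of length $2L+1$ and level $v$, keep the pairs of even index, and renumber them $1,\dots,L$. The conditions at the odd indices give
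$$f(Y_j)\le v\quad(0\le j\le L),\qquad\text{where }Y_j=\bigcup_{i>j}P_i\cup\bigcup_{i\le j}Q_i .$$

(a) Let $K$ bound the sizes of all $P_i$ and $Q_i$. Let $D=\lfloor n/L\rfloor$, and take $n$ so large that $D\ge4K$. Put $J_i=[(i-1)D+1,\,iD]$. The elements of $P_i$ arrive in the last $K$ steps of $J_i$, and those of $Q_i$ in the first $K$ steps of $n+J_i$. Nothing else arrives, and the stream ends at time $n+LD\le2n$. Always $m_t\le f(Y_0)+f(Y_L)\le2v$, so $\sum_tm_t\le4nv$.

During $n+J_i$, the items that arrived before $J_i$ have expired, and the arrivals of $Q_{i+1},\dots,Q_L$ are still to come. Hence a solution that uses no item from $J_i$ has value at most $f(Y_i)\le v$. On the other hand, in at least $D-2K\ge D/2$ of these steps the window contains all of $P_i\cup Q_i$, and then $m_t\ge(1+\varepsilon)v$.

To use an item from $J_i$ during $n+J_i$, the algorithm needs a copy that was started in $J_i$. It must have held that copy at time $n$, which is possible for at most $k=L/2$ indices $i$. Whatever its random choices, it thus loses at least
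$$\frac L2\cdot\frac D2\cdot\varepsilon v\ \ge\ \frac{\varepsilon nv}{8}\ \ge\ \frac{\varepsilon}{32}\sum_tm_t .$$

(b) Use the same stream with $K=1$, replacing $P_i$ by the single batch $p_i=\bigcup_{j\ge i}P_j$ and $Q_i$ by the batch $q_i=\bigcup_{j\le i}Q_j$. To gain more than $v$ during $n+J_i$, the algorithm must have held $p_i$ at time $n$, so the computation above applies. The batches $p_i$ form a chain under inclusion, and so do the batches $q_i$. Without expiration, it is therefore optimal to keep the largest batch seen from each chain. ∎

### 3.2 Upper bound

The algorithm, which we call *partition*, is the natural extension of partition-greedy [5]. It is shown in Figure 1. The copies in memory were started within $n$ consecutive steps, so there are at most $\lceil n/\ell\rceil\le k$ of them.

```
Partition(A, n, k)
ℓ = ⌈n/k⌉
for t = 1, 2, ... do
  discard the copy started at time t − n, if there is one
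  if t − 1 is a multiple of ℓ then start a new copy of A
  give the item of step t, if any, to all copies
  report the solution of the oldest copy
end for
```

**Fig. 1.** The partition algorithm, built on an insertion-only algorithm `A`.

**Theorem 2.** *Let $0<\varepsilon\le1/10$ and $k\ge8\lambda(\varepsilon)/\varepsilon^3$. Built on an insertion-only algorithm of ratio $\alpha$, partition has competitive ratio at most $\alpha(1+10\varepsilon)$, for every window size.*

We state the two steps of the proof for arbitrary lifetimes, since Section 5 needs them in that form. Call a time interval $[\tau,\tau']$ *calm* if every item that is alive at some time in it is alive at $\tau$ or at $\tau'$. If all lifetimes have at least $n$ steps, every interval with $\tau'-\tau\le n$ is calm.

**Lemma 1.** *Let $[\tau,\tau']$ be calm, let $v>0$, and let $\tau\le s_1\le t_1\le s_2\le\dots\le s_L\le t_L\le\tau'$. If*
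$$f(W_{s_i}\cap W_{t_i})\le v\quad\text{and}\quad f(W_{s_i}\cup W_{t_i})\ge(1+\varepsilon)v$$
*for all $i$, then $L\le\lambda(\varepsilon)$.*

*Proof.* Let $P_i$ be the set of items alive throughout $[\tau,s_i]$, and $Q_i$ the set of items alive throughout $[t_i,\tau']$. An item of $W_{s_i}\cup W_{t_i}$ belongs to $P_i$ if it is alive at $\tau$, and to $Q_i$ if it is alive at $\tau'$. Thus $f(P_i\cup Q_i)\ge(1+\varepsilon)v$.

The items of $P_i$ for $i>j$, and those of $Q_i$ for $i<j$, are alive throughout $[s_j,t_j]$. Thus $X_j\subseteq W_{s_j}\cap W_{t_j}$, and the pairs form an $\varepsilon$-ladder. ∎

The next lemma says that little is lost in aggregate if every item is given up $\delta$ steps early.

**Lemma 2.** *Let $0<\varepsilon\le1/10$, and suppose that all lifetimes have at least $n$ steps. For every integer $\delta$ with $0\le\delta\le\varepsilon^3n/(8\lambda(\varepsilon))$ and every $T$,*
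$$\sum_{t\le T}f(W_t\cap W_{t+\delta})\ \ge\ (1-5\varepsilon)\sum_{t\le T}m_t .$$

*Proof.* We may assume $\delta\ge1$, so that $n\ge8000$. Let $H=\lfloor n/3\rfloor$. Then $H\ge n/4$ and $H\ge\delta$. Write $m'_t=f(W_t\cap W_{t+\delta})$, and call $m_t-m'_t$ the *loss* at time $t$. Divide time into epochs of $H$ steps, and fix an epoch $[\tau+1,\tau+H]$.

Let $E$ be the set of items whose lifetime ends in $[\tau+1,\tau+2H]$, and let $U=f(E)$. For $t$ in the epoch we have $W_t\setminus W_{t+\delta}\subseteq E$, so by subadditivity the loss is at most $U$. Since $n\ge3H$, the items of $E$ are alive throughout the preceding epoch. Hence
$$HU\le\sum_{t=\tau-H+1}^{\tau}m_t.\tag{2}$$

Call a step $t$ of the epoch *bad* if its loss exceeds $2\varepsilon\max\{m_t,U\}$. At a bad step $U>0$, and
$$2\varepsilon U<m_t<\frac U{2\varepsilon},\qquad m'_t<(1-2\varepsilon)m_t\le\frac{m_t}{(1+\varepsilon)^2}.$$
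Assign to this step the smallest level $v=\varepsilon U(1+\varepsilon)^p$, with $p\ge0$ an integer, for which $v\ge m'_t$. Then $(1+\varepsilon)v\le m_t$. For $p=0$ this follows from $m_t>2\varepsilon U$, and for $p>0$ from $v<(1+\varepsilon)m'_t$. In particular $(1+\varepsilon)^{p+1}\le\varepsilon^{-2}$, so the number of levels in use is at most
$$\frac{2\ln(1/\varepsilon)}{\ln(1+\varepsilon)}\le\frac2{\varepsilon^2}.$$

Fix a level. Scan its bad steps in order, selecting the first one and then each one that comes at least $\delta$ steps after the last selection. For the selected steps $t$, the intervals $[t,t+\delta]$ satisfy the hypothesis of Lemma 1 in the calm interval $[\tau+1,\tau+2H]$. So at most $\lambda(\varepsilon)$ steps are selected, and the level has at most $\delta\lambda(\varepsilon)$ bad steps. The whole epoch therefore has at most $2\delta\lambda(\varepsilon)/\varepsilon^2\le\varepsilon n/4\le\varepsilon H$ bad steps.

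A bad step loses at most $U$, and any other step loses at most $2\varepsilon m_t+2\varepsilon U$. The steps $t\le T$ of the epoch thus lose at most $2\varepsilon\sum m_t+3\varepsilon HU$, where the sum is over those steps. Add this over the epochs that begin by time $T$, and apply (2). ∎

*Proof of Theorem 2.* Let $\delta=\ell-1$, so that $\delta<n/k$. At time $t$, the oldest copy has read only items of $W_t$, and it has read all of $W_t\cap W_{t+\delta}$. Hence $\mathbb E g_t\ge f(W_t\cap W_{t+\delta})/\alpha$. By Lemma 2, the ratio is at most $\alpha/(1-5\varepsilon)\le\alpha(1+10\varepsilon)$. ∎

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *For every monotone subadditive objective, $\mathbf r(k)\to1$ as $k\to\infty$ if and only if $\lambda(\varepsilon)$ is finite for every $0<\varepsilon\le1$.*

## 4 The ladder numbers of matching and packing

### 4.1 Lower bound

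**Theorem 3.** *For every integer $h\ge1$, unweighted bipartite matching has a $\frac1{600h}$-ladder of length $2^h-1$.*

*Proof.* We build a weighted example and remove the weights at the end. The plan is to find a random function of $j$ whose typical size is $O(h)$, and whose distribution changes only moderately when $1$ is added on a prefix. These functions will supply cheap vertex covers of the sets $X_j$.

*The distribution.* Let $L=2^h-1$, and let $\mathcal D$ be the family of dyadic subintervals of $\{0,\dots,L\}$ of lengths $1,2,\dots,2^{h-1}$. Each $j$ lies in exactly $h$ of them. For $1\le i\le L$, write $\{0,\dots,i-1\}$ as a disjoint union of at most $h$ members of $\mathcal D$, and let $u_i\in\{0,1\}^{\mathcal D}$ indicate these members. For $x\in\mathbb Z^{\mathcal D}$ put $F_j(x)=\sum_{I\ni j}x_I$. Then
$$F_j(x+u_i)=F_j(x)+\mathbf 1[j<i].\tag{3}$$

Let $s=\lceil\sqrt{3h}\rceil$, and let $c(a)=\max\{s-|a|,0\}$ for $a\in\mathbb Z$. Put $Z=\sum_ac(a)^2=s(2s^2+1)/3$, and consider the product distribution $\mu(x)=\prod_I\big(c(x_I)^2/Z\big)$.

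Since $\sum_a(c(a)-c(a+1))^2=2s$, we have $\sum_ac(a)c(a+1)=Z-s\ge(1-\frac1{2h})Z$. Therefore
$$\sum_x\sqrt{\mu(x)\mu(x+u_i)}\ \ge\ \Big(1-\frac1{2h}\Big)^h\ \ge\ \frac12 .$$
By the Cauchy–Schwarz inequality, the square of the left side is at most the product of $\sum_x\min\{\mu(x),\mu(x+u_i)\}$ and $\sum_x\max\{\mu(x),\mu(x+u_i)\}$. The second factor is at most $2$, so
$$\sum_x\min\{\mu(x),\mu(x+u_i)\}\ge\frac18.\tag{4}$$
Under $\mu$ the coordinates are independent, have mean zero, and satisfy $|x_I|\le s-1<\sqrt{3h}$. So $F_j$ has variance at most $3h^2$. With $R=14h$, Chebyshev's inequality gives
$$\Pr_\mu\big[\,|F_j|\ge R\,\big]\le\frac3{196}<\frac1{64}.\tag{5}$$

*The matchings.* Choose $N$ so that every $N\mu(x)$ is an even integer, and create $N\mu(x)$ *sites* of type $x$. Each site $\sigma$ has a left vertex $\sigma^-$ and a right vertex $\sigma^+$. Split the sites of each type into two halves.

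Fix $i$. For every $x$, pair $\frac N2\min\{\mu(x),\mu(x+u_i)\}$ sites from the first half of type $x$ with as many sites from the second half of type $x+u_i$. The pairs are disjoint, and by (4) there are at least $N/16$ of them. For a pair with $\sigma$ of type $x$ and $\omega$ of type $x+u_i$,

- put the edge $\omega^-\sigma^+$, of weight $2R+1$, in $P_i$;
- put the edge $\sigma^-\omega^+$, of weight $2R$, in $Q_i$.

For every unpaired site $\sigma$, put the edge $\sigma^-\sigma^+$, of weight $2R$, in $Q_i$. Then $P_i\cup Q_i$ is a perfect matching of weight at least $N(2R+\frac1{16})$.

*The covers.* Fix $j$, and let $\bar F_j$ be $F_j$ truncated to $[-R,R]$. For a site $\sigma$ of type $x$ set
$$y(\sigma^-)=R+\bar F_j(x)+\mathbf 1\big[|F_j(x)|\ge R\big],\qquad y(\sigma^+)=R-\bar F_j(x).$$
These are nonnegative integers. By (5) their sum is at most $v=N(2R+\frac1{64})$.

We check that the two values at the ends of each edge of $X_j$ add up to at least its weight. For an edge of $Q_i$ with $i<j$, (3) shows that $F_j$ is the same at both ends, so the sum is at least $2R$. For an edge $\omega^-\sigma^+$ of $P_i$ with $i>j$, the value of $F_j$ at $\omega$ exceeds its value at $\sigma$ by $1$. If $|F_j|<R$ at $\omega$, truncation changes neither value and the sum is $2R+1$. Otherwise the truncated terms have a nonnegative total, and the indicator supplies the extra $1$.

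Hence $f(X_j)\le v$. The pairs form the required ladder, because
$$\frac{2R+1/16}{2R+1/64}=1+\frac3{1792h+1}\ge1+\frac1{600h}.$$

*Removing the weights.* We use the unfolding of Kao, Lam, Sung and Ting [18]. Replace each vertex $a$ by vertices $a_1,\dots,a_{2R+1}$, and each edge $ab$ of weight $w$ by the $w$ edges $a_rb_{w+1-r}$ with $1\le r\le w$. A matching becomes a matching whose size is the original weight. If $y(a)+y(b)\ge w$, then for each $r$ we have $r\le y(a)$ or $w+1-r\le y(b)$. So the vertices $a_r$ with $r\le y(a)$ cover the unfolded $X_j$, and there are at most $v$ of them. ∎

### 4.2 Upper bound

We use one result from analysis, the boundedness of the discrete Hilbert transform. It goes back to M. Riesz, and the constant below is due to Bañuelos and Kwaśnicki [4]. Let $p,q>1$ satisfy $1/p+1/q=1$, and let $p^*=\max\{p,q\}$. Then every real sequence $c\in\ell^q(\mathbb Z)$ satisfies
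$$\Big(\sum_i\Big|\sum_{j\ne i}\frac{c_j}{i-j}\Big|^q\Big)^{1/q}\le\pi\cot\Big(\frac\pi{2p^*}\Big)\|c\|_q\le2p^*\|c\|_q.\tag{6}$$

**Lemma 3.** *Let $L\ge4$ and $\gamma>0$. Let $\varphi_2,\dots,\varphi_{L-1}$ and $\beta_1,\dots,\beta_L$ be real functions on a measure space, with $\|\varphi_i\|_p\le a$ and $\|\beta_j\|_q\le b$. If*
$$\langle\varphi_i,\beta_j\rangle-\langle\varphi_i,\beta_{j'}\rangle\ge\gamma\quad\text{whenever } j<i<j',$$
*then $\ln(L/4)\le6p^*ab/\gamma$.*

*Proof.* Let $\Delta_i=\sum_{j\ne i}\beta_j/(i-j)$. Applying (6) at each point and integrating gives $\sum_i\|\Delta_i\|_q^q\le L(2p^*b)^q$. Put $r=\lfloor L/4\rfloor$. At least $L/2$ indices satisfy $r<i\le L-r$, so one of them has $\|\Delta_i\|_q\le4p^*b$. For this index, Hölder's inequality gives $\langle\varphi_i,\Delta_i\rangle\le4p^*ab$.

Now expand $\langle\varphi_i,\Delta_i\rangle$. For $1\le s\le r$, the two terms $j=i\pm s$ together contribute at least $\gamma/s$. There are fewer than $L$ other terms, each of absolute value at most $ab/(r+1)\le4ab/L$. Since $\sum_{s\le r}1/s\ge\ln(r+1)\ge\ln(L/4)$, we obtain
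$$\gamma\ln(L/4)\le4p^*ab+4ab\le6p^*ab.\qquad∎$$

**Theorem 4.** *For $d$-sparse packing,*
$$\lambda(\varepsilon)\le4\exp\big(17(2+\ln d)/\varepsilon\big).$$
*For weighted matching in general graphs,*
$$\lambda(\varepsilon)\le4\exp\big(164(2+\ln(1/\varepsilon))/\varepsilon\big).$$

*Proof.* Take an $\varepsilon$-ladder of length $L\ge4$ and level $v$. We turn primal solutions into the functions $\varphi_i$ of Lemma 3, and dual solutions into the functions $\beta_j$.

*Packing.* Let $\mathcal R$ be the finite set of rows used by the ladder. We work on $\mathcal R\times(0,\infty)$, with the product of counting measure and Lebesgue measure. By linear programming duality, for each $j$ there is a vector $y^j\ge0$ with $\sum_ry^j_r\le v$ and
$$\sum_rA_{re}y^j_r\ge w_e\quad\text{for all } e\in X_j.\tag{7}$$
For a nonnegative vector $x$ indexed by columns, define
$$\Phi_x(r,\theta)=\sum_ex_eA_{re}\,\mathbf 1[\theta A_{re}\le w_e],\qquad\text{and let}\qquad\beta_j(r,\theta)=\mathbf 1[\theta\le y^j_r].$$
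The function $\Phi_x$ is linear in $x$. Integrating over $\theta$ gives $\|\Phi_x\|_1\le d\,w(x)$ and
$$\langle\Phi_x,\beta_j\rangle=\sum_ex_e\sum_r\min\{A_{re}y^j_r,\ w_e\}.$$
We draw two consequences.

(i) If $x$ is supported on $X_j$, then $\langle\Phi_x,\beta_j\rangle\ge w(x)$. Indeed, for each $e\in X_j$, either some minimum equals $w_e$, or the inner sum is the left side of (7).

(ii) If $x$ is feasible, then $0\le\Phi_x\le1$, and so $\langle\Phi_x,\beta_j\rangle\le v$.

For $1<i<L$, take an optimal solution $x$ of $P_i\cup Q_i$. Split it as $x=x^P+x^Q$, with nonnegative parts supported on $P_i$ and on $Q_i$, and let $\varphi_i=\Phi_{x^P}$. If $j<i<j'$, then $P_i\subseteq X_j$ and $Q_i\subseteq X_{j'}$. Hence
$$\langle\varphi_i,\beta_j\rangle\ge w(x^P),\qquad\langle\varphi_i,\beta_{j'}\rangle=\langle\Phi_x,\beta_{j'}\rangle-\langle\Phi_{x^Q},\beta_{j'}\rangle\le v-w(x^Q).$$
The difference is at least $w(x)-v\ge\varepsilon v$.

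The functions $\varphi_i$ and $\beta_j$ take values in $[0,1]$. By (1) we have $\|\varphi_i\|_1\le dv$, and also $\|\beta_j\|_1\le v$. So Lemma 3 applies with $a=(dv)^{1/p}$, $b=v^{1/q}$ and $\gamma=\varepsilon v$. The choice $p=2+\ln d$ gives $ab\le\mathrm ev$, and the first bound follows from $6\mathrm e<17$.

*General graphs.* By Edmonds' theorem [14], for each $j$ there are nonnegative numbers $y_a$ for the vertices and $z_S$ for the odd vertex sets of size at least $3$, such that
$$y_a+y_b+\sum_{S\ni a,b}z_S\ge w_e\quad\text{for every edge } e=ab\text{ of }X_j,$$
and whose cost $\sum_ay_a+\sum_Sz_S(|S|-1)/2$ equals $f(X_j)$.

We dispose of large odd sets in the standard way (see, e.g., [1]). Whenever $|S|-1\ge2/\varepsilon$, add $z_S/2$ to $y_a$ for each $a\in S$, and set $z_S=0$. The constraints still hold, the cost is at most $(1+\varepsilon/2)v$, and all remaining sets have $|S|\le3/\varepsilon$.

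Now let the rows be the vertices and the pairs of vertices. An edge $ab$ has entry $1$ in the three rows $a$, $b$ and $\{a,b\}$. Let $y^j$ equal $y_a$ on row $a$, and $\sum_{S\ni a,b}z_S$ on row $\{a,b\}$. Then (7) holds, and therefore so does (i).

A matching has at most $(|S|-1)/2$ edges inside an odd set $S$. So for the indicator vector $x$ of a matching, we have $0\le\Phi_x\le1$, and $\langle\Phi_x,\beta_j\rangle$ is at most the cost. This gives (ii) for matchings, with $(1+\varepsilon/2)v$ in place of $v$. The argument above, applied to optimal matchings, now gives $\gamma=\varepsilon v/2$ and $\|\varphi_i\|_1\le3v$. Moreover,
$$\|\beta_j\|_1=\sum_ay_a+\sum_Sz_S\binom{|S|}2\le\frac3\varepsilon\Big(1+\frac\varepsilon2\Big)v\le\frac{5v}\varepsilon .$$
Choose $q=2+\ln(1/\varepsilon)$. The product of the two norm bounds in Lemma 3 is $(3v)^{1/p}(5v/\varepsilon)^{1/q}\le5\mathrm ev$. The second bound follows from $60\mathrm e<164$. ∎

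### 4.3 The competitive ratio

**Corollary 2.** *The following bounds hold as $k\to\infty$. The upper bounds are uniform in the window size, the size of the instance and the weights.*

*(a) For bipartite matching, weighted or not, and for $d$-sparse packing with fixed $d\ge2$, we have $\mathbf r(k)=1+\Theta(1/\log k)$. Built on an algorithm of ratio $\alpha$, partition has competitive ratio $\alpha(1+O(1/\log k))$.*

*(b) For weighted matching in general graphs, partition has competitive ratio $\alpha(1+O(\log\log k/\log k))$, and $\mathbf r(k)=1+\Omega(1/\log k)$.*

*Proof.* For the lower bounds, apply Theorem 3 with the least $h$ such that $2^h-1>4k$, and then Theorem 1. For the upper bounds, take $\varepsilon=c/\ln k$ in (a) and $\varepsilon=c\ln\ln k/\ln k$ in (b). For a large enough constant $c$, Theorem 4 gives $\lambda(\varepsilon)\le4\sqrt k$. Theorem 2 then applies for all large $k$. ∎

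For example, take the insertion-only algorithm of Paz and Schwartzman [23], with the space bound of Ghaffari and Wajc [16]. For fixed $\varepsilon$ and polynomially bounded integer weights, we obtain a deterministic $(2+\varepsilon)$-competitive algorithm for aggregate weighted matching that stores $O(|V|)$ edges.

## 5 Generalizations and other variants of the problem

### 5.1 Items with different expiration times

Suppose that each item announces its own lifetime on arrival. With unrestricted lifetimes, the deterministic competitive ratio is unbounded already for the maximum [5]. If lifetimes are comparable, our upper bound survives.

**Proposition 1.** *Suppose that all lifetimes have between $n$ and $Cn$ steps, for an integer $C$, and are known on arrival. Let $0<\varepsilon\le1/10$. Then $k\ge8C\lambda(\varepsilon)/\varepsilon^3$ copies of an insertion-only algorithm of ratio $\alpha$, each reading a subsequence of the stream, achieve competitive ratio $\alpha(1+10\varepsilon)$.*

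*Proof.* Let $\ell=\lceil Cn/k\rceil$. For every multiple $z$ of $\ell$, one copy reads the items that will be alive at time $z$. It is created with its first item and discarded after time $z$. At time $t$, only copies with $t\le z<t+Cn$ exist, and there are at most $k$ of them.

Answer from the copy of the smallest multiple $z\ge t$, or with the empty solution if that copy has no items. It has read $W_t\cap W_z$, which contains $W_t\cap W_{t+\ell-1}$. Now apply Lemma 2 with $\delta=\ell-1$. ∎

### 5.2 The anytime ratio

Guarantees for individual steps must depend on the range of values, even for the maximum [5]. For the rest of this section, assume that $f$ takes values in $\{0\}\cup[1,M]$, and put
$$\rho=1+\varepsilon,\qquad\Lambda=\lambda(\varepsilon)\,(1+\log_\rho M).$$
Call a time interval $[s,t]$ a *jump* if $f(W_s\cup W_t)>\rho^2f(W_s\cap W_t)$.

**Lemma 4.** *A calm interval contains at most $\Lambda$ jumps with pairwise disjoint interiors.*

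*Proof.* Assign to a jump the smallest level $v\in\{\rho^{-1},1,\rho,\dots\}$ with $v\ge f(W_s\cap W_t)$. If $f(W_s\cap W_t)=0$, then $\rho v=1\le f(W_s\cup W_t)$. Otherwise $v<\rho f(W_s\cap W_t)$, and again $\rho v\le f(W_s\cup W_t)$. In particular $\rho v\le M$, so at most $1+\log_\rho M$ levels occur. By Lemma 1, each has at most $\lambda(\varepsilon)$ jumps. ∎

**Proposition 2.** *Run partition with $k\ge2$ on windows of size $n$, built on an algorithm of ratio $\alpha$. Among any $n$ consecutive steps, all but at most $2\Lambda n/k$ satisfy $\mathbb Eg_t\ge m_t/(\alpha\rho^2)$.*

*Proof.* Let $\delta=\lceil n/k\rceil-1$. If step $t$ violates the inequality, then $[t,t+\delta]$ is a jump, and in particular $\delta\ge1$. Cover the $n$ steps by two intervals of $\lceil n/2\rceil$ steps. Each of them, extended by $\delta$ steps, is calm. Selecting violating steps at least $\delta$ apart as in Lemma 2, and applying Lemma 4, we find at most $\delta\Lambda$ violating steps in each. ∎

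### 5.3 Unknown expiration times

Finally, let items disappear without warning. This is the fully dynamic model: starting from the empty set, each step inserts a new item or deletes a living one. The algorithm may now store all living items, and the scarce resource is time. An item that is never deleted has an unbounded lifetime.

Let $B$ be a known bound on $|W_t|$. Suppose that we have an *incremental* algorithm, which handles insertions into the empty set, and a *decremental* algorithm, which handles deletions from a given set. Assume that each explicitly maintains a $\rho$-approximate solution and its value. Assume also that each spends total time at most $\Gamma$, including initialization, on at most $2B$ items, where $\Gamma\ge B$. A single update may be slow.

**Theorem 5.** *There is a deterministic reduction to these two algorithms that maintains a $\rho^4$-approximate solution after every update, on every update sequence. On $N$ updates it takes total time*
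$$O\big((N/B+\kappa\Lambda)\,\Gamma\big),$$
*where $\kappa$ is the largest number of items with pairwise disjoint lifetimes. It needs no advance knowledge of $\kappa$ or of the deletions.*

*Proof.* The algorithm works in *runs*. A run that starts at time $s$ initializes a decremental copy $\mathsf D$ with $W_s$, and inserts $W_s$ into a fresh incremental copy $\mathsf I$. From then on, deletions go only to $\mathsf D$ and insertions only to $\mathsf I$. The output is always the solution of $\mathsf D$. The run ends, and the next one starts immediately, at the first time $t>s$ at which one of the following conditions holds. They are tested in this order.

1. The update deletes an item inserted after time $s$.
2. We have $t-s=B$.
3. After the update, $\mathrm{val}(\mathsf I)>\rho^3\,\mathrm{val}(\mathsf D)$.

Until condition 1 or 2 occurs, $\mathsf D$ holds $W_s\cap W_t$ and $\mathsf I$ holds $W_s\cup W_t$, which has at most $2B$ items. If the run continues, then
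$$m_t\le f(W_s\cup W_t)\le\rho\,\mathrm{val}(\mathsf I)\le\rho^4\,\mathrm{val}(\mathsf D).$$
If it ends, the new copy of $\mathsf D$ is $\rho$-approximate on $W_t$. This proves the approximation guarantee. Each run costs $O(\Gamma)$, so it remains to count the runs.

A run that ends by condition 1 contains the whole lifetime of an item within $(s,t]$. There are thus at most $\kappa$ such runs. At most $N/B$ runs end by condition 2. A run that ends by condition 3 is a jump, since
$$f(W_s\cup W_t)\ge\mathrm{val}(\mathsf I)>\rho^3\,\mathrm{val}(\mathsf D)\ge\rho^2f(W_s\cap W_t).$$

To count these jumps, cut the updates greedily into segments. A new segment begins with any update that deletes an item inserted in the current segment. Every segment except possibly the last contains a whole lifetime, so there are at most $\kappa+1$ segments. No item is both inserted and deleted within one segment. Hence, if a segment consists of the updates $\tau+1,\dots,\tau'$, the interval $[\tau,\tau']$ is calm.

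By Lemma 4, at most $\Lambda$ runs that end by condition 3 have all their updates in a given segment. At most $\kappa$ runs have updates in more than one segment. The total number of runs is therefore at most $1+N/B+2\kappa+(\kappa+1)\Lambda$. ∎

We apply this with two algorithms of Chen [10, Theorems 1.2 and 1.3]. Both explicitly maintain a matching with at least $1-\eta$ times the optimal weight, for $0<\eta\le1/4$, in general graphs with polynomially bounded integer weights. The first is deterministic and processes $m$ insertions in total time $O((m\eta^{-3}+|V|\eta^{-6})\log^3|V|)$. The second processes deletions from an $m$-edge graph, with high probability, in total time $(m\eta^{-8}+|V|\eta^{-47})\log^{O(1)}|V|$.

**Corollary 3.** *Let $0<\varepsilon\le1/2$. An initially empty simple graph on $V$ undergoes $N\le|V|^{O(1)}$ edge insertions and deletions, chosen by an oblivious adversary. Suppose that it never has more than $B$ edges, where $B\ge|V|$. Suppose also that weights are positive integers bounded by $|V|^{O(1)}$, and that a reinserted edge keeps its weight. Then, with high probability, a $(1+\varepsilon)$-approximate maximum weight matching can be maintained explicitly at all times in total time*
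$$\big(N+(1/\varepsilon)^{O(1/\varepsilon)}\,\kappa B\big)\cdot\big(\varepsilon^{-1}\log|V|\big)^{O(1)},$$
*where each insertion counts as a separate item in the definition of $\kappa$. In particular, suppose that $N\ge B$ and that no edge is deleted within $n$ updates of its insertion. Then the amortized update time for fixed $\varepsilon$ is $(1+B/n)\log^{O(1)}|V|$.*

*Proof.* Apply Theorems 4 and 5 with $\varepsilon/8$ in place of $\varepsilon$, noting that $(1+\varepsilon/8)^4\le1+\varepsilon$. Take $\eta=\varepsilon/16$, so that $\Gamma=B(\varepsilon^{-1}\log|V|)^{O(1)}$. We have $M=|V|^{O(1)}$. An edge that $\mathsf I$ already holds is not given to it again, which does not affect its optimum.

Each copy of $\mathsf D$ uses fresh random bits. Given its starting time, it sees a prefix of a fixed deletion sequence, so a union bound over the runs applies. For the last claim, note that $\kappa\le1+N/n$. ∎

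## 6 Conclusions and open problems

For monotone subadditive objectives, the ladder number determines whether copies of an insertion-only algorithm can absorb the cost of a sliding window in aggregate. Matching and sparse packing share this property with the maximum, although the number of copies that they need is exponential in $1/\varepsilon$. The same bound shows that superpolylogarithmic update time for approximate dynamic matching, in the setting of Corollary 3, can only be forced by many successive short-lived edges.

Several questions remain. For general graphs, the ladder number lies between $2^{\Omega(1/\varepsilon)}$ and $(1/\varepsilon)^{O(1/\varepsilon)}$, and we do not know whether it is finite for matroid intersection. When ladders are short, the factor $\varepsilon^{-3}$ in Theorem 2 is wasteful: for the maximum it gives $1+O(k^{-1/3})$, rather than the $k/(k-1)$ of [5].

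Our lower bound covers $k$-copy algorithms on streams of edges, and $k$-slot algorithms on streams of batches. It leaves open whether a specialized algorithm can be $(2+\varepsilon)$-competitive for aggregate matching while storing $|V|\cdot\mathrm{poly}(1/\varepsilon)$ edges. One can ask in the same way whether Corollary 3 holds with polynomial dependence on $1/\varepsilon$.

## References

1. K. J. Ahn and S. Guha. Near linear time approximation schemes for uncapacitated and capacitated b-matching problems in nonbipartite graphs. In *Proc. SODA*, 2014.
2. C.-M. Alexandru, P. Dvořák, C. Konrad, and K. K. Naidu. Improved weighted matching in the sliding window model. In *Proc. STACS*, 2023.
3. S. Assadi, S. Khanna, and P. Kiss. Improved bounds for fully dynamic matching via ordered Ruzsa–Szemerédi graphs. In *Proc. SODA*, 2025.
4. R. Bañuelos and M. Kwaśnicki. On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Mathematical Journal*, 168(3):471–504, 2019.
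5. L. Becchetti and E. Koutsoupias. Competitive analysis of aggregate max in windowed streaming. In *Proc. ICALP*, pages 156–170, 2009.
6. S. Behnezhad and A. Ghafari. Fully dynamic matching and ordered Ruzsa–Szemerédi graphs. In *Proc. FOCS*, 2024.
7. A. Bernstein and J. Chen. From unweighted to weighted dynamic matching in non-bipartite graphs: a low-loss reduction. In *Proc. SODA*, 2026.
8. J. Blikstad and P. Kiss. Incremental $(1-\varepsilon)$-approximate dynamic matching in $O(\mathrm{poly}(1/\varepsilon))$ update time. In *Proc. ESA*, 2023.
9. V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *Proc. FOCS*, pages 283–293, 2007.
10. J. Chen. Faster semi-streaming and dynamic approximate maximum weight matchings in general graphs: a unified framework. arXiv:2611.02105, 2026.
11. M. S. Crouch, A. McGregor, and D. Stubbs. Dynamic graphs in the sliding-window model. In *Proc. ESA*, 2013.
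12. M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.
13. C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *Proc. STOC*, 2010.
14. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.
15. J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51:263–281, 2003.
16. M. Ghaffari and D. Wajc. Simplified and space-optimal semi-streaming $(2+\varepsilon)$-approximate matching. In *Proc. SOSA*, 2019.
17. M. Gupta and R. Peng. Fully dynamic $(1+\varepsilon)$-approximate matchings. In *Proc. FOCS*, 2013.
18. M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting. A decomposition theorem for maximum weight bipartite matchings. *SIAM Journal on Computing*, 31(1):18–26, 2001.
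19. R. Krauthgamer and D. Reitblat. Almost-smooth histograms and sliding-window graph algorithms. arXiv:1904.07957, 2019.
20. J.-L. Krivine and B. Maurey. Espaces de Banach stables. *Israel Journal of Mathematics*, 39:273–295, 1981.
21. S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.
22. Y. P. Liu. On approximate fully-dynamic matching and online matrix-vector multiplication. In *Proc. FOCS*, 2024.
23. A. Paz and G. Schwartzman. A $(2+\varepsilon)$-approximation for maximum weight matching in the semi-streaming model. In *Proc. SODA*, 2017.
24. B. Peng and A. Rubinstein. Fully-dynamic-to-incremental reductions with known deletion order (e.g. sliding window). arXiv:2211.05178, 2022.
25. S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland, 1978.
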